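# ON THE CUBE-ROOT PHASE TRANSITION IN THE CONVERGENCE OF THE ADAMUON OPTIMIZER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

AdaMuon takes the sign of the momentum, orthogonalizes it, and divides by an element-wise second moment. A recent convergence analysis assumes that the resulting update has a positive cosine with the momentum. We compute this cosine for random gradients of rank $r$ in a layer of width $n$, and find that it changes sign at $r\asymp n^{1/3}$. It tends to a universal positive constant for $n^{1/3}\ll r\ll n$, and to a universal negative constant for $n^{1/5}\ll r\ll n^{1/3}$. In the second range, AdaMuon performs gradient *ascent* on least squares with $r$ random examples, for every momentum parameter and all learning rates. For smooth objectives with generic low-rank gradients, we prove an $\mathcal O(T^{-1/4})$ stochastic rate in the first range, with no alignment assumption, and divergence to infinity in the second. The main tool is an entrywise limit law for the polar factor of a random sign-kernel matrix.

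## 1 INTRODUCTION

### 1.1 BACKGROUND

Muon (Jordan et al., 2024) updates a weight matrix along the polar factor of its momentum. AdaMuon (Si et al., 2025) places two element-wise operations around this step: a sign before it and a second-moment normalization after it. The method performs well in language model training, but it is no longer clear that the update points downhill.

Anonymous (2026) proved convergence under the assumption that the cosine between momentum and update stays above a positive constant. That paper regards the assumption as a consequence of the algorithm's design, and measures a minimum cosine of $0.035$ on GPT-2. We ask where such a constant comes from, and whether it is positive on typical problems.

### 1.2 RELATED WORK

**Convergence of Muon and its variants:** Shen et al. (2025) and Kim & Oh (2026) proved convergence of Muon on smooth objectives. Parshakova et al. (2026) showed that it can fail on nonsmooth convex ones. Zhang & Lin (2026) showed that row normalization costs a dimension factor in the worst case.

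The closest negative result is by Smirnova & Kravatskiy (2026). They constructed a $5\times5$ linear objective on which the sign–polar–sign direction ascends. This is the direction AdaMuon takes under a constant gradient. They found positive alignment on random quadratics and regarded the failure as atypical. We show that in a polynomial range of ranks it has probability tending to one.

**Random kernel matrices:** Cheng & Singer (2013), Lu & Yau (2022) and Dubova et al. (2023) obtained the spectra of inner-product kernel matrices from Hermite expansions. We take from this work the principle that low degrees have low rank while high degrees act as noise. We also use the replacement of Hermite polynomials by sums over distinct indices, as in Dubova et al. Benigni & Péché (2021) used graph expansions for rectangular models in the proportional regime.

These results concern eigenvalues, whereas we need the joint law of the entries before and after orthogonalization. Our limit has the form found for functions of Wigner matrices by Pizzo et al. (2012).

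### 1.3 CONTRIBUTIONS

- We find the limiting cosine of AdaMuon on random low-rank gradients. On the span of the inputs, the update is asymptotically this constant times the normalized gradient (Theorem 3.1).
- We prove that the constant changes sign at rank $n^{1/3}$. Below this threshold, down to rank $n^{1/5}$, the loss of random least squares increases for all learning rates (Theorem 3.2).
- For objectives with generic low-rank gradients, we prove convergence above the threshold and divergence in the range below it. Both results hold over unlimited horizons (Theorems 3.3 and 3.4).

## 2 PRELIMINARIES

### 2.1 MAIN PROBLEM AND ASSUMPTIONS

We minimize $f(W)=\mathbb E_\xi f(W;\xi)$ over $W\in\mathbb R^{m\times n}$, where $m\ge n$. Limits are taken along widths $n\to\infty$ with $n/m\to\rho\in(0,1]$. For $m\times n$ matrices, $\|X\|=\|X\|_{\rm F}/\sqrt{mn}$ is the RMS norm and $(X,Y)=\langle X,Y\rangle/(mn)$ is its inner product. The spectral norm is $\|\cdot\|_2$.

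**Assumption 2.1 (Smoothness).** *The gradient of $f$ is $L$-Lipschitz in the Frobenius norm, and $\Delta=f(W_0)-\inf f<\infty$.*

**Assumption 2.2 (Noise).** *Given the past, $\nabla f(W_t;\xi_t)-\nabla f(W_t)$ has mean zero and expected squared Frobenius norm at most $\sigma^2$.*

Let $P\in\mathbb R^{m\times r}$ and $Q\in\mathbb R^{n\times r}$ be independent. Each has i.i.d. entries from a fixed law with mean zero, variance one and all moments finite. "With high probability" means with probability tending to one over $(P,Q)$. Put
$$\mathcal A=\{A\in\mathbb R^{r\times r}:\|A\|_{\rm F}=1,\ \|A\|_2^2\le1/s\},\qquad \mathcal K=\{PAQ^\top:A\in\mathcal A\}.$$
Thus $s\le r$ is a lower bound on the stable rank of $A$.

**Definition 2.3.** *For odd $k\ge 1$, regime $k$ means $r^k=o(n)$, $n=o(s^{k+2})$ and $r^2=o(ns)$. For $s=r$ this reads $n^{1/(k+2)}\ll r\ll n^{1/k}$.*

**Definition 2.4.** *The objective is $\delta$-spread if each of its nonzero gradients makes an angle at most $\delta$ with some element of $\mathcal K$.*

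This condition does not refer to the algorithm. For example, split $P$ and $Q$ into $d=r/s$ blocks of $s$ columns, and put $X_i=P^{(i)}Q^{(i)\top}$. Then
$$f(W)=F(\langle X_1,W\rangle,\dots,\langle X_d,W\rangle)\tag{1}$$
is $0$-spread for every differentiable $F$. This is matrix sensing with rank-$s$ measurements and an arbitrary loss.

### 2.2 ADAMUON

Following the analysis of Anonymous (2026), we omit weight decay.

**Algorithm 1 (AdaMuon).** Set $M_{-1}=V_{-1}=0$ and fix $\beta\in[0,1)$. For $t=0,1,\dots$:

1. $M_t=\beta M_{t-1}+\nabla f(W_t;\xi_t)$.
2. $O_t=\operatorname{Orth}(\operatorname{Sign}M_t)$.
3. $V_t=\beta V_{t-1}+(1-\beta)O_t\odot O_t$.
4. $\hat O_t=O_t\oslash(\sqrt{V_t}+\varepsilon)$.
5. $W_{t+1}=W_t-0.2\,\eta_t\hat O_t/\|\hat O_t\|$.

We set $\operatorname{sign}0=0$ and take no step if $\hat O_t=0$. Write $\bar\eta_t=0.2\sqrt{mn}\,\eta_t$ for the Frobenius step length, and $\cos\theta_t=\cos(M_t,\hat O_t)$. The next assumption is in force throughout.

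**Assumption 2.5.** *We have $\varepsilon>0$ and $\varepsilon\sqrt m\to0$. For an SVD $S=U\Sigma V^\top$, $\operatorname{Orth}(S)=Uh_n(\Sigma/\sqrt m)V^\top$. The functions $h_n$ are odd and bounded by a constant $B$. They converge locally uniformly on $(0,\infty)$ to a continuous function $h>0$.*

The exact polar factor has $h_n=\operatorname{sign}$. The assumption also covers $J$ steps of Muon's quintic Newton–Schulz iteration on $S/\sqrt{mn}$, whenever $3.4445^J/\sqrt n$ has a finite positive limit. Indeed, the quintic maps $(0,1.25]$ into itself, and its rescaled iterates converge to its Poincaré function. For five steps at $n=768$ the ratio is about $17$.

Define
$$\mathcal O(G)=\sqrt m\operatorname{Orth}(\operatorname{Sign}G),\qquad \Phi(G)=\operatorname{Sign}\mathcal O(G).$$
Up to the effect of $\varepsilon$, $\Phi(G)$ is the direction of AdaMuon under a constant gradient $G$.

Let $g,g'$ be independent standard Gaussians and $\alpha=\sqrt{2/\pi}$. Let $z_k$ be the sign function minus its $L^2(g)$ projection onto polynomials of degree at most $k$. For instance,
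$$z_1(x)=\operatorname{sign}x-\alpha x,\qquad z_3(x)=\operatorname{sign}x-\alpha\left(\tfrac32x-\tfrac16x^3\right).$$
Put $\tau^2=\mathbb Ez_k(g)^2$. Let $\nu\in(0,2]$ be such that $\nu^2$ has the Marchenko–Pastur law with ratio $\rho$ and mean one. Define
$$b=\mathbb E[\nu h(\tau\nu)],\quad v^2=\mathbb Eh(\tau\nu)^2-b^2,\quad \omega_k=\frac b\tau z_k(g)+vg',\quad \kappa_k=\mathbb E[g\operatorname{sign}\omega_k].\tag{2}$$
Since $b>0$, the variable $\omega_k$ has no atom at zero.

**Lemma 2.6.** *For every $\rho$ and $h$, we have $\kappa_1>0>\kappa_3$.*

## 3 CONVERGENCE ANALYSIS

### 3.1 THE LIMITING COSINE IN THE LOW-RANK CASE

**Theorem 3.1.** *In regime $k$, the following limits hold in probability.*

*(a) Let $A\in\mathcal A$ be deterministic and diagonal, and let $G=PAQ^\top$. The empirical law of the $mn$ pairs $(G_{ij},\mathcal O(G)_{ij})$ converges to the law of $(g,\omega_k)$ in the Wasserstein distance $\mathsf W_2$. With $\Pi_Q$ the orthogonal projector onto the column space of $Q$,*
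$$\cos(G,\Phi(G))\to\kappa_k,\qquad \|\Phi(G)\Pi_Q-\kappa_kG\|\to0.\tag{3}$$

*(b) If $P,Q$ are Gaussian, then $\sup_{G\in\mathcal K}|\cos(G,\Phi(G))-\kappa_k|\to0$.*

**Remark.** Since $\mathbb E[g\omega_k]=0$, the cosine between $G$ and $\mathcal O(G)$ tends to zero. All of the limiting alignment, positive or negative, is therefore created by the second-moment normalization.

**Proof Sketch.** The Hermite components of $\operatorname{Sign}G$ up to degree $k$ have rank $o(n)$. Orthogonalization makes them negligible in the RMS norm. The remainder $z_k(G)$ behaves like an i.i.d. matrix, and each output entry retains a multiple of its input entry. Although $z_k(g)$ is uncorrelated with $g$, a nonlinear function of it need not be. The proof is in Appendix B.

### 3.2 LEAST-SQUARES CASE ON BOTH SIDES OF THE THRESHOLD

Consider $f(W)=\frac12\|WQ-P\|_{\rm F}^2$, which is linear regression with $r$ random examples.

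**Theorem 3.2.** *Fix $\beta$ and $T$. Run Algorithm 1 from $W_0=0$ with exact gradients, and put $\lambda_t=0.2\,\eta_tn/\sqrt r$.*

*(a) Let $n^{1/3}\ll r\ll n$. Fix positive $\lambda_t$ with $\kappa_1\sum_{t<T}\lambda_t\le1$. Then, in probability, $\cos\theta_t\to\kappa_1$ for $t<T$, and*
$$f(W_T)/f(W_0)\to\Big(1-\kappa_1\sum_{t<T}\lambda_t\Big)^2.$$

*(b) Let $n^{1/5}\ll r\ll n^{1/3}$. With high probability, simultaneously for all positive learning rates,*
$$f(W_0)<f(W_1)<\dots<f(W_T)=(1+o(1))\Big(1+|\kappa_3|\sum_{t<T}\lambda_t\Big)^2f(W_0),$$
*and $\cos\theta_t=\kappa_3+o(1)$ for $t<T$.*

**Remark.** The nonzero Hessian eigenvalues here are asymptotically equal. The failure in (b) thus occurs without noise or ill-conditioning.

**Proof Sketch.** By (3), each step changes the residual by approximately a multiple of itself. The momentum therefore keeps its direction, and the dynamics reduce to a scalar recursion. See Appendix C.

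### 3.3 NONCONVEX STOCHASTIC CASE ABOVE THE THRESHOLD

Put $\Lambda=1+\log(1+B^2/(m\varepsilon^2))$.

**Theorem 3.3.** *Let $P,Q$ be Gaussian, in regime $1$. There are $\delta,C>0$, depending only on $\rho,h,B$, such that the following holds with high probability. For every $\delta$-spread problem satisfying Assumptions 2.1 and 2.2, every $\beta$, every constant learning rate and every $T$,*
$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(W_t)\|_{\rm F}\le C\left[\frac{\Delta}{\bar\eta T}+\sigma\sqrt{1-\beta}+\frac{\Lambda}{1-\beta}\Big(L\bar\eta+\frac{\sqrt{L\Delta}}T\Big)\right].\tag{4}$$
*The expectation is over the gradient noise, which may have full rank.*

**Remark.** For $T\ge\Lambda$, take $1-\beta=\min\{1,\sqrt{\Lambda L\Delta/(\sigma^2T)}\}$ and $\bar\eta=\sqrt{(1-\beta)\Delta/(\Lambda LT)}$. The bound is then of order
$$\left(\frac{\Lambda L\Delta\sigma^2}T\right)^{1/4}+\sqrt{\frac{\Lambda(L\Delta+\sigma^2)}T}.$$
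Up to the logarithm $\Lambda$, this is the dimension-free rate of normalized momentum SGD (Cutkosky & Mehta, 2020).

**Proof Sketch.** Theorem 3.1(b) is uniform, so it applies to gradients that depend on the whole past. If recent momenta are close to the gradient, most entries of the update are close to those of $\Phi$. A logarithmic potential controls the remaining entries, uniformly in $\beta$. See Appendix D.

### 3.4 DETERMINISTIC CASE AND DIVERGENCE BELOW THE THRESHOLD

Write $u_t=\|\nabla f(W_t)\|_{\rm F}$.

**Theorem 3.4.** *Let $P,Q$ be Gaussian, in regime $k$. For every $\beta$ and $\zeta>0$ there is $c>0$ such that the following holds with high probability. Run Algorithm 1 with exact gradients and positive learning rates on any $c$-spread objective satisfying Assumption 2.1. At every step with $L\max_{i\le t}\bar\eta_i\le cu_t$,*
$$|\cos\theta_t-\kappa_k|\le\zeta,\qquad |f(W_{t+1})-f(W_t)+\kappa_k\bar\eta_tu_t|\le\zeta\bar\eta_tu_t.\tag{5}$$

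*In particular, take $k=3$ and $\zeta=|\kappa_3|/2$. Suppose $u_*=\inf\{\|\nabla f(W)\|_{\rm F}:f(W)\ge f(W_0)\}$ is positive. If $L\bar\eta_t\le cu_*$ for all $t$ and $\sum_t\eta_t=\infty$, then $f(W_t)$ increases to $+\infty$.*

**Remark.** We have $u_*>0$ for (1) whenever $F$ is strongly convex and $W_0$ is not a minimizer. Divergence then occurs from *every* nonoptimal starting point. For $k=1$, (5) proves the cosine assumption of Anonymous (2026) with an explicit constant, until the gradient is of the order of $L\bar\eta$.

**Proof Sketch.** Under the step-size condition, the gradient is almost constant over the memory of both buffers. See Appendix E.

## 4 NUMERICAL VALUES AND LIMITATIONS

For square matrices and the exact polar factor, evaluating (2) gives $\kappa_1\approx0.039$ and $\kappa_3\approx-0.070$. As $\rho\to0$, the values tend to $\alpha(1-2e^{-\pi/4})\approx0.070$ and approximately $-0.16$. The proofs do not use these numbers.

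The constant $\kappa_1$ is close to the minimum $0.035$ measured by Anonymous (2026). Transformer gradients are outside our model, so this agreement is only suggestive. We ran no training experiments.

Our results are asymptotic and give no explicit minimum width. We do not treat the critical windows $n\asymp r^k$, or determine the sign of $\kappa_k$ for $k\ge5$. We also do not compute the cosine when noise dominates the momentum.

## A APPENDIX

### A.1 PROOF OF LEMMA 2.6

We use a single-crossing comparison of tails, in the spirit of van Zwet (1979). Let $\mathcal R$ have density $xe^{-x^2/2}$ on $(0,\infty)$. For odd $F$ we have $\mathbb E[gF(g)]=\alpha\mathbb EF(\mathcal R)$. Put
$$X=z_k(\mathcal R),\qquad \psi(y)=\mathbb E\operatorname{sign}(by/\tau+vg'),\qquad D(y)=\mathbb P(X>y)-\mathbb P(X<-y).$$
Then $\kappa_k=\alpha\mathbb E\psi(X)$ and $\int_0^\infty D=\mathbb EX=0$.

Suppose $D(0)\ne0$ and $D$ changes sign exactly once, at $y_0>0$. If $v=0$, then $\kappa_k=\alpha D(0)$. If $v>0$, then $\psi'$ is strictly decreasing on $(0,\infty)$ and
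$$\kappa_k=\alpha\int_0^\infty(\psi'(y)-\psi'(y_0))D(y)\,dy.$$
In both cases $\kappa_k$ has the sign of $D(0)$.

*Case $k=1$.* Here $X=1-\alpha\mathcal R$, so $D(y)<0$ for $y\ge1$. For $0\le y\le1$,
$$1-D(y)=2e^{-\pi(1+y^2)/4}\cosh(\pi y/2).$$
The logarithm of this expression is concave in $y^2$, because $\tanh(x)/x$ decreases. It is negative at $0$, since $\pi/4>\log2$, and positive at $1$. Hence $D(0)>0$ and $D$ changes sign once.

*Case $k=3$.* On $(0,\infty)$ we have $z_3'(x)=\alpha(x^2-3)/2$. The minimum of $z_3$ there is $-y_1$, where $y_1=\alpha\sqrt3-1>0$. The density of $X$ at $y$ is the sum of $2q(x)/\alpha$ over the positive preimages $x$ of $y$, where
$$q(x)=\frac{xe^{-x^2/2}}{|x^2-3|},\qquad (\log q)'(x)=\frac{(x^2-1)^2+2}{x(3-x^2)}.$$
Thus $q$ decreases as $x$ moves away from $\sqrt3$ on either side. As $y$ grows, both preimages move away from $\sqrt3$, and the left one eventually disappears.

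So the density of $X$ is strictly decreasing on $(-y_1,\infty)$. It follows that $D$ is strictly increasing on $[0,y_1]$, and it is positive from $y_1$ on. Since its integral vanishes, $D(0)<0$ and $D$ changes sign once. □

### A.2 SPECTRAL FUNCTIONS

For odd $\phi$ and $X=U\Sigma V^\top$, write $\phi[X]=\sqrt m\,U\phi(\Sigma/\sqrt m)V^\top$. Round brackets, as in $z_k(G)$, denote entrywise application. Let $\mu_X$ be the empirical law of the $n$ singular values of $X/\sqrt m$. Then $\|\phi[X]\|^2=\int\phi^2d\mu_X$, and $\mathcal O(G)=h_n[\operatorname{Sign}G]$ has RMS norm at most $B$.

**Lemma A.1.** *(i) We have $\mathsf W_2(\mu_X,\mu_{X'})\le\|X-X'\|$. The two distribution functions differ by at most $\operatorname{rank}(X-X')/n$.*

*(ii) We have $\|\phi[X]-\phi[X']\|\le\operatorname{Lip}(\phi)\|X-X'\|$.*

*(iii) If $\phi$ is continuous with compact support and $\operatorname{rank}(X-X')=o(n)$, then $\|\phi[X]-\phi[X']\|\to0$.*

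*Proof.* Part (i) consists of Mirsky's inequality and singular value interlacing.

Consider the dilation $\mathcal X=m^{-1/2}\begin{pmatrix}0&X\\X^\top&0\end{pmatrix}$. Then $\phi(\mathcal X)$ is the dilation of $\phi[X]$, and $\|\mathcal X\|_{\rm F}^2=2n\|X\|^2$. In terms of eigenpairs,
$$\|\phi(\mathcal X)-\phi(\mathcal X')\|_{\rm F}^2=\sum_{i,j}(\phi(\lambda_i)-\phi(\lambda_j'))^2\langle e_i,e_j'\rangle^2,$$
which gives (ii).

For (iii), approximate $\phi$ uniformly by a polynomial in $(x\pm\mathrm i)^{-1}$, using Stone–Weierstrass. By the resolvent identity, its values at $\mathcal X$ and $\mathcal X'$ differ by a matrix of rank $o(n)$ and bounded spectral norm. □

### A.3 STABILITY OF THE UPDATE

Call a sequence of sets $\mathcal G_n\subset\mathbb R^{m\times n}$ *regular* if every choice of $G\in\mathcal G_n$ satisfies:

- **(R1)** The empirical law of $(G_{ij},\mathcal O(G)_{ij})$ converges in $\mathsf W_2$ to that of $(g,\omega_k)$.
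- **(R2)** $\mu_{\operatorname{Sign}G}$ converges weakly to the law of $\tau\nu$.

Condition (R1) implies $\|G\|\to1$, $\|\Phi(G)\|\to1$ and $(G,\Phi(G))\to\kappa_k$.

We write $o_\delta$ for a quantity whose limit superior in $n$ is bounded by a function of $\delta$ that vanishes as $\delta\to0$. This function may depend only on $k,\rho,h,B$.

**Lemma A.2.** *(i) For each $\zeta>0$ there are $\delta'>0$ and an odd, compactly supported Lipschitz function $\phi$ with $\mathbb E(h-\phi)^2(\tau\nu)\le\zeta^2$ and the following property. If $\mu_S$ converges weakly to the law of $\tau\nu$ and $\|S'-S\|\le\delta'$, then $\limsup_n\|h_n[S']-\phi[S']\|\le\zeta$.*

*(ii) Let $\mathcal G_n$ be regular. Uniformly over $G\in\mathcal G_n$ and $\|N-G\|\le\delta$,*
$$\|\operatorname{Sign}N-\operatorname{Sign}G\|+\|\mathcal O(N)-\mathcal O(G)\|=o_\delta.$$
*In particular, $o(1)$-neighborhoods of regular sets are regular.*

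*Proof.* (i) For $0<x_0<1$, choose $\phi$ bounded by $B$ and within $\zeta/2$ of $h$ on $[x_0,4]$. By Lemma A.1(i), the mass of $\mu_{S'}$ outside this interval is at most $\mathbb P(\tau\nu\le2x_0)+(\delta'/x_0)^2+o(1)$. Take $x_0$ small, and then $\delta'$ small.

(ii) The signs can differ only where $|G_{ij}|\le\sqrt\delta$ or $|N_{ij}-G_{ij}|\ge\sqrt\delta$. These entries have density at most $\sqrt\delta+\delta+o(1)$. Now apply (i) to both sign matrices and use Lemma A.1(ii). □

**Lemma A.3.** *Let $\mathcal G_n$ be regular, $G\in\mathcal G_n$, $\|H\|=1$ and $\|H-G\|\le\delta$. Let $(w_j)_{j\ge0}$ be probability weights with $w_0>0$, let $0<\varepsilon'\le\delta$, and suppose*
$$\|N_0-H\|+\sum_jw_j\|N_j-H\|\le\delta.\tag{6}$$
*Define, entrywise, $R=\mathcal O(N_0)\big/\big(\sqrt{\sum_jw_j\mathcal O(N_j)^2}+\varepsilon'\big)$. Uniformly over all these choices,*
$$|(H,R)-\kappa_k|\le o_\delta\,(1+\|R\|),\qquad \|R-\Phi(G)\|\le o_\delta/\sqrt{w_0}.\tag{7}$$

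*Proof.* Put $O=\mathcal O(G)$. The indices with $\|N_j-G\|>\sqrt\delta$ have total weight at most $2\sqrt\delta$. Lemma A.2(ii) and $\|\mathcal O(\cdot)\|\le B$ give
$$\|\mathcal O(N_0)-O\|^2+\sum_jw_j\|\mathcal O(N_j)-O\|^2=o_\delta.$$
By the triangle inequality in $\ell^2(w)$, the denominator of $R$ is within $o_\delta$ of the entrywise absolute value $|O|$ in RMS norm.

Since $\omega_k$ has no atom at zero, $|R_{ij}-\Phi(G)_{ij}|\le o_\delta$ outside a set $\mathcal E$ of entries of density $o_\delta$. The second bound follows because $|R_{ij}|\le w_0^{-1/2}$ everywhere.

Convergence in $\mathsf W_2$ gives $\|G\mathbf 1_{\mathcal E}\|=o_\delta$. By Cauchy–Schwarz, $|(G,R-\Phi(G))|\le o_\delta(1+\|R\|)$. Finally, $(G,\Phi(G))\to\kappa_k$ and $|(H-G,R)|\le\delta\|R\|$. □

## B THE LIMITING COSINE IN THE LOW-RANK CASE

### B.1 POLYNOMIAL MODEL

Let $A=\operatorname{diag}(a_l)\in\mathcal A$, $G=PAQ^\top$ and $\ell=k+2$. Let $\mathrm{He}_d$ denote the monic Hermite polynomials. Fix a polynomial $z=\sum_{d\ge\ell}c_d\mathrm{He}_d$ with $\mathbb Ez(g)^2=\tau^2$, and an odd polynomial $p$. Define
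$$G^{(d)}_{ij}=\sum_{l_1,\dots,l_d\ \text{distinct}}\ \prod_{e=1}^da_{l_e}P_{il_e}Q_{jl_e},\qquad Z=\sum_dc_dG^{(d)},\qquad Y=p[Z].$$
Let $b,v,\omega$ be given by (2) with $(p,z)$ in place of $(h,z_k)$. Write $Q_j$ for row $j$ of $Q$.

**Lemma B.1.** *We have $\mathbb E(G^{(d)}_{11}-\mathrm{He}_d(G_{11}))^2\to0$. For polynomials $\psi_1,\psi_2$ and $\Psi_j=\psi_j(G_{1j},Y_{1j})$,*
$$\mathbb E[\Psi_1\Psi_2]\to\prod_{j=1}^2\mathbb E\psi_j(g,\omega),\tag{8}$$
$$\mathbb E[\Psi_1\Psi_2\langle Q_1,Q_2\rangle]\to\prod_{j=1}^2\mathbb E[g\psi_j(g,\omega)].\tag{9}$$

*Proof.* **Step 1: a fixed graph.** Consider a finite multigraph whose edges join row indices to column indices. Edge $e$ carries the factor $G_e^{(d_e)}$. For (9), add one *special* edge between columns 1 and 2, carrying $\sum_lQ_{1l}Q_{2l}$.

Expand the product of the factors, and partition the summation indices into classes of equal value. Each class contains at most one index from each edge, so it can be viewed as a set of edges. Let $|C|$ be the number of non-special edges in class $C$.

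The expectation vanishes if some class has a vertex of degree one. Otherwise every class contains a cycle, possibly a pair of parallel edges, and $|C|\ge2$. Since $\sum_l|a_l|^j\le s^{-(j-2)/2}$ for $j\ge2$, the partition contributes
$$O(s^{-X/2}),\qquad X=\sum_C(|C|-2)\ge0.\tag{10}$$

If $X=0$, every ordinary class is a pair of parallel edges, and the special class is a triangle through some row $i$. Such a partition contributes $1+O(1/s)$.

Let $\Xi$ be an i.i.d. standard Gaussian matrix. The diagram formula states that $\mathbb E\prod_e\mathrm{He}_{d_e}(\Xi_e)$ counts the pairings of indices in which each pair lies on two distinct parallel edges. Hence
$$\mathbb E\prod_eG_e^{(d_e)}\to\mathbb E\prod_e\mathrm{He}_{d_e}(\Xi_e).$$
As $G^{(1)}=G$, this proves the first assertion. With the special edge present, the partitions with $X=0$ and $i=1$ contribute $\mathbb E[\Xi_{11}\Xi_{12}\prod_e\mathrm{He}_{d_e}(\Xi_e)]+o(1)$.

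**Step 2: walks.** By linearity take $\psi_j(x,y)=x^{t_j}y^{q_j}$, and put $q=q_1+q_2$. The product $Y_{11}^{q_1}Y_{12}^{q_2}$ is a finite linear combination of sums over $q$ walks of fixed odd lengths. Each walk starts at row 1 and ends at column 1 or column 2. Call these three vertices the *roots*.

Treat each step as a separate edge, carrying an entry of $Z$. With $n_E$ steps in total, the normalization is $m^{-(n_E-q)/2}$. The factors $G_{1j}$ add further edges between roots.

Group the walks by their pattern of coinciding vertices. There are finitely many patterns. Suppose a pattern has $n_V$ vertices including the roots, and $n_c$ non-root columns. Its total weight is
$$(\rho^{n_c}+o(1))\,m^\chi,\qquad \chi=n_V-3-\frac{n_E-q}2.\tag{11}$$

**Step 3: only $\chi=0$ survives.** A *splitting* partitions the vertices into three parts, each containing one root and connected by walk edges. Any three disjoint connected sets containing the respective roots extend to a splitting, by repeatedly attaching adjacent vertices.

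Fix a splitting. Let $\iota=1$ if a walk edge joins the parts of the two column roots, and $\iota=0$ otherwise. Every walk leaves the part of row 1. So the number $n_\times$ of walk edges between parts is at least $q+\iota$.

Mark all non-special edges between parts. Then insert the edges within parts one at a time. If an edge closes no cycle, leave it unmarked. If it closes a cycle, mark it. If in addition its ends are joined by a path of unmarked edges, mark one edge of that path.

The unmarked edges always form a forest, so that path is unique. Consequently every cycle avoiding the special edge has at least two marked edges. A cycle through the special edge has at least $2-\iota$ marked edges.

Exactly $n_V-3$ inserted edges close no cycle. Each of the other $n_E-n_\times-(n_V-3)$ inserted edges causes at most one of these to be marked. The number of unmarked edges is therefore at least
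$$2(n_V-3)-n_E+n_\times\ge2\chi+\iota.$$
Each unmarked edge is a walk edge, and so belongs to at least $\ell$ classes. Since every class contains a cycle,
$$X\ge\ell(2\chi+\iota)-\iota\ge2\ell\chi+\iota.\tag{12}$$

By (10)–(12), a pattern with $\chi>0$ contributes $O((m/s^\ell)^\chi)=o(1)$. A pattern with $\chi<0$ contributes $O(m^\chi)=o(1)$. For $\chi=0$, only partitions with $X=0$ remain.

In those partitions the special triangle passes through row 1. Indeed, if it passed through row $i\ne1$, we could put $i$ in the part of column 1. This would give $\iota=1$, contradicting (12).

Thus the left side of (8) converges to a linear combination, with coefficients determined by $p$, of the sums
$$\sum_{\chi=0}\rho^{n_c}\,\mathbb E\Big[\Xi_{11}^{t_1}\Xi_{12}^{t_2}\prod_{\text{steps }e}z(\Xi_e)\Big].\tag{13}$$
The left side of (9) converges to the same expression with $t_j+1$ in place of $t_j$. So it remains to prove (8).

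**Step 4: identifying the limit.** In (13), allow $z$ to be any centered polynomial of variance $\tau^2$. A pattern has nonzero expectation only if every adjacent pair of vertices, other than a pair of roots, is traversed at least twice.

Choose a spanning tree in each part of a splitting. These trees use $n_V-3$ pairs, and at least $q$ steps cross between parts. Hence $n_E\ge2(n_V-3)+q$, that is, $\chi\le0$.

Any adjacent pair that is not a pair of roots can be included in such trees: connect it to a root by a shortest path and extend. So if $\chi=0$, every such pair is traversed exactly twice and contributes a factor $\tau^2$. The limit therefore has the form
$$\mathbb E\big[\Xi_{11}^{t_1}\Xi_{12}^{t_2}\,\Theta(z(\Xi_{11}),z(\Xi_{12}))\big].\tag{14}$$
The polynomial $\Theta$ does not depend on $t_1,t_2$, and depends on $z$ only through $\tau$.

To find $\Theta$, replace $(G,Y)$ by $(\Xi,p[\tau\Xi])$. The same walk expansion applies, and patterns with $\chi>0$ vanish as just shown. All its moments thus converge to (14) with $z(x)=\tau x$.

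On the other hand, write $\Xi=\sqrt m\,U\operatorname{diag}(\nu_l)V^\top$, with $U,V$ Haar distributed and the three factors independent. The first rows of $\Xi$ and $p[\tau\Xi]$ are $xV^\top$ and $yV^\top$, where
$$x_l=\sqrt m\,U_{1l}\nu_l,\qquad y_l=\sqrt m\,U_{1l}\,p(\tau\nu_l).$$
The Marchenko–Pastur theorem and the law of large numbers on the sphere give $n^{-1}(|x|^2,x\cdot y,|y|^2)\to(1,b,b^2+v^2)$ in probability. Since $V$ is independent and Haar, the first two coordinate pairs converge in law to independent copies of $(g,bg+vg')$. Their moments of every order are bounded, so they also converge.

Comparing with (14) for all $t_1,t_2$ gives
$$\Theta(\tau x_1,\tau x_2)=\prod_j\mathbb E(bx_j+vg')^{q_j}.$$
Substituting this into (14) proves (8). □

### B.2 PROOF OF THEOREM 3.1(a)

**Empirical laws in the polynomial model.** Apply (8) to monomials in $x$ and $y-bz(x)/\tau$. Their limits are Gaussian moments. Hence $(G_{11},Y_{11})$ and $(G_{12},Y_{12})$ converge in law, with all moments, to independent copies of $(g,\omega)$.

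Let $\psi$ have polynomial growth and be almost surely continuous at $(g,\omega)$. By exchangeability, each row average of $\psi(G,Y)$ converges in $L^2$, and therefore
$$\frac1{mn}\sum_{i,j}\psi(G_{ij},Y_{ij})\to\mathbb E\psi(g,\omega)\quad\text{in }L^2.\tag{15}$$
Take $\psi=y^2$ and polarize in $p$. This shows that the even moments of $\mu_Z$ converge in probability to those of the compactly supported variable $\tau\nu$. So $\mu_Z$ converges against all continuous functions of polynomial growth.

**Removing the polynomials.** Take $z$ to be a Hermite truncation of $z_k$, rescaled to variance $\tau^2$, with $\|z-z_k\|_{L^2(g)}\le\delta$. Since sign is odd, only degrees at least $k+2$ occur. Lemma B.1 and (15) give
$$\|z_k(G)-Z\|\le\delta+o_{\mathbb P}(1).$$
Let $S=\operatorname{Sign}G$. The matrix $S-z_k(G)$ is an entrywise odd polynomial of degree $k$ in $G$. Its rank is at most $kr^k=o(n)$. Lemma A.1(i), with $\delta\to0$, now proves (R2) in probability.

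Given $\zeta>0$, take $\phi$ from Lemma A.2(i). Choose $\delta\le\zeta/(1+\operatorname{Lip}\phi)$, and choose $p$ within $\zeta$ of $\phi$ on $[0,2]$. Compare consecutive terms in
$$h_n[S],\quad\phi[S],\quad\phi[z_k(G)],\quad\phi[Z],\quad p[Z].$$
Lemmas A.2(i), A.1(iii), A.1(ii) and the convergence of $\mu_Z$, in that order, give
$$\|\mathcal O(G)-Y\|\le3\zeta+o_{\mathbb P}(1).\tag{16}$$

The number $b$ is the coefficient of $p(\tau\nu)$ along $\nu$ in $L^2$, and $v$ is the norm of the orthogonal remainder. Both are 1-Lipschitz in $p(\tau\nu)$, so $\|\omega-\omega_k\|_{L^2}=O(\zeta)$. Letting $\zeta\to0$ in (15) and (16) proves (R1) in probability. The first limit in (3) follows.

**The projection.** Fix $\zeta'>0$. Since $\omega_k$ has no atom at zero, there is a bounded Lipschitz function $\psi_0$ with $\|\Phi(G)-\psi_0(\mathcal O(G))\|\le\zeta'+o_{\mathbb P}(1)$. Choose $\zeta$ in (16) with $3\zeta\operatorname{Lip}\psi_0\le\zeta'$.

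Polynomials in $(g,\omega)$ are dense in the $L^2$ space of that pair. Indeed, they are exactly the polynomials in the Gaussian vector $(g,vg')$. By (15), some polynomial $\psi$ therefore satisfies
$$\|\Phi(G)-\psi(G,Y)\|\le3\zeta'+o_{\mathbb P}(1).$$
Pairing with $G$ shows that $\kappa'=\mathbb E[g\psi(g,\omega)]$ is within $3\zeta'$ of $\kappa_k$. Put $\Psi=\psi(G,Y)-\kappa'G$. By (9),
$$\frac{\mathbb E\|\Psi Q\|_{\rm F}^2}{mn^2}=\frac{n-1}n\mathbb E[\Psi_{11}\Psi_{12}\langle Q_1,Q_2\rangle]+\frac1n\mathbb E[\Psi_{11}^2|Q_1|^2]=o(1)+O(r/n).$$

For an $n\times\lceil yn\rceil$ matrix with entries distributed as those of $Q$, the extreme singular values divided by $\sqrt n$ tend to $1\pm\sqrt y$ (Bai & Yin, 1993). Embedding $Q$ in such a matrix and letting $y\to0$ gives
$$\|Q^\top Q/n-I\|_2\to0\quad\text{in probability}.\tag{17}$$
Hence $\|\Psi\Pi_Q\|\to0$. Since $G\Pi_Q=G$, we obtain $\|\Phi(G)\Pi_Q-\kappa_kG\|\le6\zeta'+o_{\mathbb P}(1)$. □

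### B.3 PROOF OF THEOREM 3.1(b)

We prove the stronger statement that there is a deterministic regular sequence $\mathcal G_n'$ such that, with high probability,
$$\{G/\|G\|:G\in\mathcal K\}\subset\mathcal G_n'.\tag{18}$$

By rotation invariance, (R1) and (R2) hold in probability for every deterministic sequence $A\in\mathcal A$, diagonal or not. The convergence is thus uniform in $A$. Let $\mathcal G_n$ consist of the matrices for which the $\mathsf W_2$ distance in (R1) and the Lévy distance in (R2) are at most $\epsilon_n$. If $\epsilon_n\to0$ slowly enough, then $\mathbb P(PAQ^\top\in\mathcal G_n)\ge3/4$ for all $A\in\mathcal A$ and all large $n$.

Let $(\bar P,\bar Q)$ be the Euclidean projection of $(P,Q)$ onto the convex set $\{\|P\|_2\le3\sqrt m,\ \|Q\|_2\le3\sqrt n\}$. It equals $(P,Q)$ with high probability. Consider the RMS distance
$$D_A=\operatorname{dist}(\bar PA\bar Q^\top,\mathcal G_n).$$
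It has median zero and is 9-Lipschitz in $A$. Since $\|A\|_2\le s^{-1/2}$, it is $6/\sqrt{ns}$-Lipschitz in $(P,Q)$. Gaussian concentration gives $\mathbb P(D_A>\delta)\le e^{-\delta^2ns/72}$.

A union bound over a $\delta$-net of $\mathcal A$ yields, for $0<\delta<1$,
$$\mathbb P\Big(\sup_AD_A>10\delta\Big)\le(3/\delta)^{r^2}e^{-\delta^2ns/72}\to0,$$
because $r^2=o(ns)$. Elements of $\mathcal G_n$ have norm $1+o(1)$. So (18) holds for an $o(1)$-neighborhood of $\mathcal G_n$, which is regular by Lemma A.2(ii). □

## C LEAST-SQUARES CASE

### C.1 PROOF OF THEOREM 3.2

Let $G=PQ^\top/\sqrt r$. Every subsequence has a further subsequence along which (R1), (R2), (3), (17) and $\|P\|_{\rm F}^2/(mr)\to1$ hold almost surely. It suffices to argue deterministically there. In (b) we allow arbitrary $n$-dependent learning rates, which gives the claimed uniformity.

Let $E_t=P-W_tQ$ and $c_t=1-\kappa_k\sum_{i<t}\lambda_i$. We show by induction that, in Frobenius norm,
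$$E_t=c_tP+o\Big(\Big(1+\sum_{i<t}\lambda_i\Big)\|P\|_{\rm F}\Big).\tag{19}$$
In both cases, for $t<T$ we have $c_t>0$ and the error is $o(c_t\|P\|_{\rm F})$.

Suppose (19) holds up to a time $t<T$. Then $\nabla f(W_i)=-E_iQ^\top=-c_i\sqrt r\,(G+o(1))$ in RMS norm for $i\le t$. Each $M_i$ is thus a positive multiple of $-G+o(1)$. Apply Lemma A.3 with $H=G/\|G\|$, $N_j=-M_{t-j}/\|M_{t-j}\|$, and
$$w_j=\frac{(1-\beta)\beta^j}{1-\beta^{t+1}}\quad(0\le j\le t),\qquad \varepsilon'=\frac{\varepsilon\sqrt m}{\sqrt{1-\beta^{t+1}}}.\tag{20}$$
The map $\mathcal O$ is odd and invariant under positive scaling, so $R$ is a positive multiple of $-\hat O_t$. Therefore $\hat O_t/\|\hat O_t\|=-\Phi(G)+o(1)$, and $\cos\theta_t\to\kappa_k$.

By (3) and (17), $\Phi(G)Q=(n/\sqrt r)(\kappa_kP+o(\|P\|_{\rm F}))$. Hence
$$E_{t+1}-E_t=-\lambda_t\big(\kappa_kP+o(\|P\|_{\rm F})\big).$$
This completes the induction and gives both formulas for $f(W_T)$.

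If $k=3$, both $E_t$ and $E_{t+1}-E_t$ make an angle $o(1)$ with $P$. Their inner product is then positive, so $f(W_{t+1})>f(W_t)$. □

## D NONCONVEX STOCHASTIC CASE

### D.1 PROOF OF THEOREM 3.3

Work on the event (18), and write $\kappa=\kappa_1\in(0,1)$. Choose $\delta$ so that, for large $n$, the factor $o_\delta$ in the first bound of (7) is at most $\kappa/4$.

Put $\nabla_t=\nabla f(W_t)$ and $\bar M_t=(1-\beta)M_t$, with $\bar M_t=0$ for $t<0$. Define $u_t=\|\nabla_t\|_{\rm F}$, $x_t=\|\hat O_t\|$ and $c_t=\cos(\nabla_t,\hat O_t)$, where $c_t=0$ if either matrix vanishes. Let
$$e_t=\|\bar M_t-\nabla_t\|_{\rm F}+\sum_{j\ge0}(1-\beta)\beta^j\|\bar M_{t-j}-\nabla_t\|_{\rm F}.$$

**Alignment.** Suppose $e_t<\delta u_t$. Apply Lemma A.3 with $H=\nabla_t/\|\nabla_t\|$, $N_j=\bar M_{t-j}/\|\nabla_t\|$, $w_j=(1-\beta)\beta^j$ and $\varepsilon'=\varepsilon\sqrt m$. Then $R=\hat O_t$, and (7) forces $x_t>0$. Using $1/x\ge(3-x^2)/2$, we get
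$$c_t\ge\frac{3\kappa}{4x_t}-\frac\kappa4\ge\frac\kappa2-\frac{3\kappa}8(x_t^2-1).$$
If instead $e_t\ge\delta u_t$, we use $c_t\ge-1$. In both cases,
$$u_tc_t\ge\frac\kappa2u_t-\frac{3\kappa}8u_t(x_t^2-1)-\frac2\delta e_t.\tag{21}$$

**Second moment.** We use a logarithmic potential of the kind common in analyses of Adam (Défossez et al., 2020). Put $\tilde V_t=V_t+\varepsilon^2$. Entrywise,
$$\hat O_t^2\le\frac{O_t^2}{\tilde V_t}\le1+\frac\beta{1-\beta}\Big(1-\frac{\tilde V_{t-1}}{\tilde V_t}\Big)\le1+\frac\beta{1-\beta}\log\frac{\tilde V_t}{\tilde V_{t-1}}.$$
Let $\Gamma_t$ be the average of the entries of $\log(\tilde V_t/\varepsilon^2)$. The entries of $V_t$ have average at most $B^2/m$, so Jensen's inequality gives $0\le\Gamma_t\le\Lambda$. Also $\Gamma_{-1}=0$ and $|u_{t+1}-u_t|\le L\bar\eta$. Summation by parts yields
$$\sum_{t<T}u_t(x_t^2-1)\le\frac\beta{1-\beta}\sum_{t<T}u_t(\Gamma_t-\Gamma_{t-1})\le\frac{\Lambda(u_0+2TL\bar\eta)}{1-\beta}.\tag{22}$$

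**Tracking.** As in Cutkosky & Mehta (2020) and Anonymous (2026), expand
$$\bar M_t-\nabla_t=-\beta^{t+1}\nabla_0+\sum_{i=1}^t\beta^{t-i+1}(\nabla_{i-1}-\nabla_i)+(1-\beta)\sum_{i=0}^t\beta^{t-i}(\nabla f(W_i;\xi_i)-\nabla_i).$$
The noise terms are martingale differences, so
$$\mathbb E\|\bar M_t-\nabla_t\|_{\rm F}\le\beta^{t+1}u_0+\frac{L\bar\eta}{1-\beta}+\sigma\sqrt{1-\beta}.$$
For $j\le t$, we have $\|\bar M_{t-j}-\nabla_t\|_{\rm F}\le\|\bar M_{t-j}-\nabla_{t-j}\|_{\rm F}+jL\bar\eta$. For $j>t$, the left side is at most $u_0+jL\bar\eta$. Hence
$$\sum_{t<T}\mathbb Ee_t\le\frac{3(u_0+TL\bar\eta)}{1-\beta}+2T\sigma\sqrt{1-\beta}.\tag{23}$$

**Conclusion.** Smoothness gives $f(W_{t+1})\le f(W_t)-\bar\eta u_tc_t+L\bar\eta^2/2$. Therefore $\sum_{t<T}\mathbb E[u_tc_t]\le\Delta/\bar\eta+TL\bar\eta/2$. Sum (21), insert (22) and (23), and use $u_0\le\sqrt{2L\Delta}$. This proves (4). □

## E DETERMINISTIC CASE

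### E.1 PROOF OF THEOREM 3.4

Work on the event (18). Use the weights and $\varepsilon'$ in (20), and put
$$H=\frac{\nabla f(W_t)}{\|\nabla f(W_t)\|},\qquad N_j=\frac{(1-\beta)M_{t-j}}{(1-\beta^{t-j+1})\|\nabla f(W_t)\|}.$$
Since $f$ is $c$-spread, some $G\in\mathcal G_n'$ satisfies $\|H-G\|\le c$.

The step-size condition gives $\|\nabla f(W_{t-i})-\nabla f(W_t)\|_{\rm F}\le icu_t$. Truncated geometric weights have mean at most $1/(1-\beta)$. Hence $\|N_j-H\|\le c(j+1/(1-\beta))$, and the left side of (6) is at most $\delta=3c/(1-\beta)$.

Since $w_0\ge1-\beta$ and $\beta$ is fixed, Lemma A.3 makes $\hat O_t/\|\hat O_t\|$ arbitrarily close to $\Phi(G)$ when $c$ is small and $n$ is large. Both $H$ and $N_0$ are within $2\delta$ of $G$. We can therefore choose $c\le\zeta$ so that $\cos\theta_t$ and $\cos(\nabla f(W_t),\hat O_t)$ are within $\zeta/2$ of $\kappa_k$. The Taylor remainder is at most $L\bar\eta_t^2/2\le\zeta\bar\eta_tu_t/2$ in absolute value. This proves (5).

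Finally, let $k=3$ and suppose $f(W_t)\ge f(W_0)$. Then $u_t\ge u_*$, so (5) applies. By Lemma 2.6,
$$f(W_{t+1})\ge f(W_t)+\tfrac12|\kappa_3|\,\bar\eta_tu_*.$$
By induction this holds for every $t$. Since $\sum_t\bar\eta_t=\infty$, the loss increases to $+\infty$. □
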